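# Piecewise Linear Regression on Manifold Structured Data: the Impact of Extrinsic Geometry on the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $N$ linear regressions, with freely chosen regions, can fit a function on an $m$-dimensional real-analytic manifold in $\mathbb R^d$. For a generic manifold and target, the optimal error lies between $N^{-\alpha_*-1-o(1)}$ and $CN^{-\alpha_*+1}$, where $\alpha_*=\frac1m(m!(d+1))^{1/m}$. The exponent therefore grows with the ambient dimension. The same bounds hold for ReLU networks with $N$ linear regions. For every analytic manifold and target, the number of pieces needed to fit most of the data obeys a power law with a rational exponent, up to logarithms. For generic targets, the embedding alone determines this exponent to within one. For surfaces we obtain a sharp formula. We also show that the faster rates require normal slopes inversely proportional to the curvature, and we quantify how much of the gain survives noise.

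## 1. Introduction

Under the manifold hypothesis, data in $\mathbb R^d$ are modeled as samples from a submanifold $\mathcal M$ of much smaller dimension $m$ (Fefferman et al., 2016). Two bodies of theory describe what regression gains from this: (i) the statistics of local regression (Bickel & Li, 2007; Cheng & Wu, 2013; Liao et al., 2021), and (ii) approximation by ReLU networks (Chen et al., 2019; Schmidt-Hieber, 2019; Nagler & Langer, 2026). In both, the exponent is set by $m$ and the smoothness of the target, and the embedding enters through constants. The same view underlies the scaling law of Sharma & Kaplan (2020), which models a network by $N$ affine pieces with error $N^{-2/m}$.

Liu, He and Tsai (2023) showed that a single regression does see the embedding. Over a small cube in the tangent space, its normal slope contains a term inversely proportional to the curvature. They motivate their problem by viewing an optimal ReLU network as a collection of local regressions, and leave networks for future work. Here we study the optimal collection itself.

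Given a target $g$ and $1\le p\le\infty$, let
$$
e_p(N)=\inf_{\ell_1,\dots,\ell_N}\Big\|\min_i|g-\ell_i|\Big\|_{L^p(\mathcal M)},
$$
where the $\ell_i$ are affine functions on $\mathbb R^d$. This quantity matters for two reasons. First, $e_2(N)^2$ is the least squares loss of the best partition into $N$ regions. Second, a ReLU network of any architecture with $N$ linear regions has error at least $e_p(N)$.

We answer three questions.

1. **How does the optimal rate depend on the ambient dimension?** For generic analytic data,
$$
N^{-\alpha_*-1-o(1)}\le e_p(N)\le CN^{-\alpha_*+1},\qquad \alpha_*=\frac{\big(m!\,(d+1)\big)^{1/m}}{m}. \tag{1}
$$
This is Theorem 2.7. The main work is the lower bound, because the regions may be thin, curved, disconnected and adapted to $g$, and the slopes may be unbounded.
2. **What determines the rate on a given manifold?** Every analytic pair $(\mathcal M,g)$ has an order $\alpha$, given by a local volume formula (Theorem 2.3). An invariant $\sigma$ of the embedding satisfies $\sigma\le\alpha\le\sigma+1$ for generic $g$ (Theorem 2.5).
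3. **What does the rate cost in stability, and how does noise affect it?** See Theorems 3.2 and 3.3.

### Other related work

**Extrinsic effects in learning.** He, Tsai and Ward (2023) study normal derivatives and noise for data in a linear subspace. That normal coordinates can act as polynomial features is visible in the formulas of Liu et al. (2023), and in the analysis of locally linear embedding by Wu & Wu (2018). Our upper bound in (1) combines this observation with classical facts on higher order immersions (Feldman, 1965).

**Anisotropic approximation.** On flat domains, adapting the shape of linear elements to a nondegenerate Hessian improves the constant in $N^{-2/m}$ (Chen, Sun & Xu, 2007). For piecewise constants, anisotropy improves the exponent (Davydov, 2012).

**Singularities and sublevel sets.** The constant $\alpha_*$ comes from the inequality of de Fernex, Ein and Mustață (2004) between the colength and the log canonical threshold of an ideal. Lemma 2.6 is a uniform real-variable counterpart. Its proof borrows their passage to leading monomials, Grauert's (1972) division argument, and the use of filtered bases as in Bombieri & Pila (1989) and Fujita & Odaka (2018). Our result on surfaces uses theorems of Varchenko (1976) and Karpushkin (1986).

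## 2. Piecewise linear regression on embedded manifolds

Write points of $\mathbb R^d$ as $(x,y)\in\mathbb R^m\times\mathbb R^{d-m}$, and affine functions as $\ell=w_x\cdot x+w_y\cdot y+b$. Set $n=d+1$ and $K=mn$. Let $\mathcal P_J$ be the polynomials in $x$ of degree at most $J$.

**Assumptions.**

- **A.1** The manifold is a patch $\mathcal M=\{(x,h(x)):x\in\Omega\}$, with $\Omega=[0,1]^m$, $m<d$, and $h$ real analytic near $\Omega$. Other cubes reduce to $\Omega$ by an affine change of variables.
- **A.2** The variable $x$ is uniformly distributed, and $|E|$ denotes Lebesgue measure.
- **A.3** The target $g$ is real analytic near $\mathcal M$. We write $G(x)=g(x,h(x))$.
- **A.4** A statement holds for *generic* $G$ if, for every analytic $G_0$, it holds for $G_0+P$ for almost every $P\in\mathcal P_K$. Generic $h$ and generic pairs $(h,G)$ are defined in the same way.

Let $\mathcal A$ be the space of functions $a(x)=\ell(x,h(x))$, so that $\dim\mathcal A\le n$. Throughout, $0<\varepsilon\le1/2$, and constants do not depend on $\varepsilon$ or $N$.

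We call globally subanalytic sets and functions *tame*. They include semialgebraic objects and analytic functions restricted to compact cubes. A family is tame if it is tame jointly with its parameters. We use the following facts (van den Dries & Miller, 1996).

- **F.1** First-order definitions, including suprema, preserve tameness. An element can be chosen tamely from each nonempty member of a tame family.
- **F.2** In a tame family, subsets of $\mathbb R$ have boundedly many components, and functions of one variable have boundedly many intervals of monotonicity. A tame function is $C^1$ off a closed null set.
- **F.3** If $f(t,\varepsilon)>0$ is tame, then $f(t,\varepsilon)\sim c(t)\varepsilon^{\lambda(t)}$ as $\varepsilon\to0$, where $c(t)>0$ and $\lambda(t)$ takes finitely many values, all rational.

If $B$ ranges over a tame family of subsets of a fixed box in $\mathbb R^j$, then
$$
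\big|\{z\in B:\ z+[-r,r]^j\not\subset B\}\big|\le Cr. \tag{2}
$$
To see this, erode $B$ in one coordinate direction at a time. Each step produces a tame family and, by F.2, removes length $O(r)$ from each line.

### 2.1 Convex surfaces in $\mathbb R^3$

Consider $h=\kappa_1x_1^2+\kappa_2x_2^2$ near the origin, with $\kappa_i>0$, and suppose $\partial_1\partial_2g(0)=0$. The parameters $b$ and $w_x$ remove the constant and linear terms of the residual $G-a$. Its Hessian at the origin is diagonal, with entries
$$
2\kappa_i\,(w^{(i)}-w_y),\qquad w^{(i)}=\partial_yg(0)+\frac{\partial_i^2g(0)}{2\kappa_i}.
$$
On a small square, least squares selects the average $\sum\kappa_i^2w^{(i)}/\sum\kappa_i^2$ to leading order (Liu et al., 2023). If $w^{(1)}\ne w^{(2)}$, a square that is fitted to accuracy $\varepsilon$ has area $O(\varepsilon)$.

Take $w_y=w^{(1)}$ instead. The residual is then $O(x_2^2+|x|^3)$. This is $O(\varepsilon)$ on the rectangle $|x_1|\le\varepsilon^{1/3}$, $|x_2|\le\varepsilon^{1/2}$, whose area is of order $\varepsilon^{5/6}$. Such a slope exists wherever $\operatorname{Hess}h$ is definite, since $\det(\operatorname{Hess}G-w_y\operatorname{Hess}h)$ has real roots. Theorems 2.3 and 2.8 turn this computation into the exact order $6/5$ for generic convex surfaces.

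### 2.2 The order of an analytic pair

In this subsection $G$ may take values in $\mathbb R^q$, with the maximum norm and $a\in\mathcal A^q$. Put
$$
S(a,\varepsilon)=\{x\in\Omega:|G(x)-a(x)|\le\varepsilon\},\qquad V(U,\varepsilon)=\sup_a|S(a,\varepsilon)\cap U|,
$$
where $U\subset\Omega$ is an axis-parallel cube. Let $N(\varepsilon,\delta)$ be the least number of sets $S(a,\varepsilon)$ that cover $\Omega$ up to measure $\delta$. The next two lemmas are proved in Appendix A.

**Lemma 2.1** (A tame substitute for volume). *There is a monotone function $\nu$ on tame subsets of $\Omega$ that is tame in the parameters of every tame family. It satisfies $\nu(E)\le|E|$, and $|E|\le v\log^{m-1}(e/v)$ whenever $\nu(E)\le v$ and $0<v\le1$.*

Define $\widetilde V$ like $V$, with $\nu$ in place of volume. It is tame, and it is positive because constants fit $G$ near a point. By F.3 and Lemma 2.1,
$$
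c_U\varepsilon^{\lambda(U)}\le\widetilde V(U,\varepsilon)\le V(U,\varepsilon)\le C_U\varepsilon^{\lambda(U)}\log^{m-1}(1/\varepsilon), \tag{3}
$$
where $\lambda(U)\ge0$ takes finitely many rational values.

Large sets $S(a,\varepsilon)$ could in principle overlap too much to give an efficient cover. Tameness rules this out.

**Lemma 2.2** (Covering from local volume). *For each $\delta>0$ there are $r,C_\delta>0$ such that the following holds for all $\varepsilon$ and all $v>0$. If $\widetilde V(U,\varepsilon)>v$ for every cube $U$ of side $r$, then $N(\varepsilon,\delta)\le C_\delta/v$.*

**Theorem 2.3** (Power law for the number of pieces). *Let $\lambda=\max_U\lambda(U)\in\mathbb Q$. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$,*
$$
\frac{c\,\varepsilon^{-\lambda}}{\log^{m-1}(1/\varepsilon)}\le N(\varepsilon,\delta)\le C_\delta\,\varepsilon^{-\lambda}.
$$
*The same holds if only affine functions with $|w_y|\le\Lambda$ are admitted in all the definitions.*

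*Proof.* Take $U$ with $\lambda(U)=\lambda$ and set $\delta_0=|U|/2$. Then $N(\varepsilon,\delta)V(U,\varepsilon)\ge|U|/2$, which gives the lower bound.

For the upper bound, take $r$ from Lemma 2.2. Every cube of side $r$ contains a cube from one fixed finite grid. By (3), the lemma applies with $v=c_r\varepsilon^\lambda$. The proofs use only tameness of the admissible family, so they also cover bounded slopes. ∎

We call $\alpha=1/\lambda\in(0,\infty]$ the *order* of $(\mathcal M,G)$. For scalar targets, constant functions already give $\alpha\ge1$. Markov's inequality and the lower bound give
$$
e_p(N)\ge N^{-\alpha-o(1)}. \tag{4}
$$

### 2.3 The contribution of the embedding

Consider the vector-valued target $X=(x^\beta)_{|\beta|\le K}$, and let $\sigma$ be its order. This number depends only on $\mathcal M$. For $E\subset\Omega$, define
$$
\Delta(E)=\max_{|\beta|\le K}\ \inf_{a\in\mathcal A}\ \sup_E|x^\beta-a|.
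$$
Suppose $\rho>\Delta(E)$. Choosing an approximant for each monomial defines a linear map $\mathcal P_K\to\mathcal A$. Its kernel contains a subspace $W\subset\mathcal P_K$ of codimension $n$, and
$$
\sup_E|P|\le\rho\|P\|_1\qquad(P\in W), \tag{5}
$$
where $\|P\|_1$ is the sum of the absolute values of the coefficients.

The next lemma identifies $\sigma$ as the best order of a partition that serves all smooth targets at once.

**Lemma 2.4** (Monomials control all targets). *For $G\in C^K(\Omega)$,*
$$
\inf_{a\in\mathcal A}\sup_E|G-a|\le C\|G\|_{C^K}\Delta(E).
$$

*Proof.* For each $i$, the space $W$ contains a polynomial $P_i=c\prod_j(x_i-z_j)$ of degree at most $n$ with $\|P_i\|_1=1$. In particular $|c|\prod_j(1+|z_j|)\ge1$.

Let $r_j$ be the point of $[0,1]$ nearest to $z_j\in\mathbb C$. For $t\in[0,1]$ we have $|t-r_j|\le\min(1,|t-z_j|)$ and $1+|z_j|\le2+|t-z_j|$. Hence $(1+|z_j|)|t-r_j|\le3|t-z_j|$, and
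$$
\prod_j|x_i-r_j|\le3^n\rho\quad\text{on }E.
$$
This remains true after adding nodes in $[0,1]$ until there are exactly $n$.

Let $I_i$ be Hermite interpolation in $x_i$ at these nodes. By Newton's divided difference formula, each term of
$$
G-I_1\cdots I_mG=\sum_iI_1\cdots I_{i-1}(1-I_i)G
$$
is $O(\rho\|G\|_{C^K})$ on $E$. The polynomial $I_1\cdots I_mG\in\mathcal P_K$ has coefficients $O(\|G\|_{C^K})$. Approximate its monomials by elements of $\mathcal A$, and let $\rho\downarrow\Delta(E)$. ∎

**Theorem 2.5** (The embedding determines the order to within one). *On every analytic $\mathcal M$, all scalar targets have $\alpha\ge\sigma$, and generic targets have $\alpha\le\sigma+1$.*

*Proof.* The first claim follows from Lemma 2.4.

For the second, fix a cube $U$ on which the exponent of $X$ is $1/\sigma$. Write $G_t=G_0+\sum_{|\beta|\le K}t_\beta x^\beta$, and let $\widetilde V_t$ correspond to $G_t$. Fix a rational $0<\lambda'<1/(\sigma+1)$, a number $\varepsilon_0>0$, and a box of parameters. Let $T$ be the tame set of $t$ in this box for which
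$$
\widetilde V_t(U,\varepsilon)>\varepsilon^{\lambda'}\quad\text{for all }\varepsilon<\varepsilon_0.
$$
Countably many such sets cover all $t$ whose order exceeds $\sigma+1$. It suffices to show $|T|=0$.

Suppose $|T|>0$. Choose $a_{t,\varepsilon}\in\mathcal A$ tamely so that every $t$-fiber of
$$
B_\varepsilon=\{(x,t)\in U\times T:\ |G_t(x)-a_{t,\varepsilon}(x)|\le\varepsilon\}
$$
has measure at least $\varepsilon^{\lambda'}$. Apply (2) with $r=c\varepsilon^{\lambda'}$ and $c$ small. The points whose $r$-cube lies in $B_\varepsilon$ have measure at least $|T|\varepsilon^{\lambda'}/2$. For some $t$, they therefore have a fiber $E\subset U$ with $|E|\ge\varepsilon^{\lambda'}/2$.

On $E$, the fits for $t$ and for every $t+re_\beta$ are all $\varepsilon$-accurate. Subtracting them gives
$$
\Big|x^\beta-\frac{a_{t+re_\beta,\varepsilon}-a_{t,\varepsilon}}r\Big|\le\frac{2\varepsilon}r=C\varepsilon^{1-\lambda'}\qquad(x\in E,\ |\beta|\le K).
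$$
Now (3), applied to $X$, yields
$$
\varepsilon^{\lambda'}\le C\varepsilon^{(1-\lambda')/\sigma}\log^{m-1}(1/\varepsilon).
$$
Letting $\varepsilon\to0$ gives $\lambda'\ge1/(\sigma+1)$, a contradiction. ∎

The constant one cannot be lowered. Take $m=2$ and the cylinder $h=(x_1^2,\dots,x_1^{d-1})$. Every residual of $x_1x_2$ has the form $x_2(x_1-c)-P(x_1)$, whose sublevel sets have area $O(\varepsilon\log(1/\varepsilon))$. Thus $\sigma\le1$.

On the other hand, near a point where $\partial_2^2G\ne0$, the Morse lemma writes $G-cx_2=\pm v^2+\phi(x_1)$ for a suitable $c$ and local coordinates $(x_1,v)$. Subtracting the Taylor polynomial of $\phi$ of degree $d-1$ gives $\lambda\le\frac12+\frac1d$ for generic $G$. So $\alpha\ge2d/(d+2)$, which tends to $2$.

### 2.4 Submanifolds of arbitrary codimension

The following estimate limits what any embedding can contribute. It is proved in Appendix B.

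**Lemma 2.6** (Volume of a well-fitted set). *For every $0<s<1/\alpha_*$ there is $C=C(m,d,s)$ such that $|E|\le C\Delta(E)^s$ for all measurable $E\subset\Omega$.*

Call $\mathcal M$ *$k$-free at $x$* if the elements of $\mathcal A$ realize every Taylor polynomial of degree $k$ at $x$.

**Theorem 2.7** (Optimal rate in arbitrary codimension). *Let $1\le p\le\infty$.*

1. *Every analytic $\mathcal M$ has $\sigma\le\alpha_*$. Its generic targets satisfy $\alpha\le\alpha_*+1$ and $e_p(N)\ge N^{-\alpha_*-1-o(1)}$.*
2. *A generic $\mathcal M$ is $k$-free at every point, for an integer $k$ with $(k+1)/m\ge\alpha_*-1$. On it, every $G\in C^{k+1}$ satisfies $e_p(N)\le CN^{-(k+1)/m}$.*

*In particular, (1) holds for generic pairs.*

*Proof.* Lemma 2.6 gives $\sigma\le\alpha_*$. Theorem 2.5 and (4) give the rest of part 1.

For part 2, let $k$ be the largest integer with $\binom{m+k}m+m\le n$. Put $j=k+m+1$ and $\Pi=j(j-1)\cdots(j-m+2)$, so that $m!\le\Pi\le j^{m-1}$. Maximality gives $n\le\binom jm+m-1$. Therefore
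$$
m!\,n\le(j-m+1)\Pi+(m-1)\Pi\le j^m,
$$
which is $\alpha_*\le(k+1)/m+1$.

Every graph is $1$-free. For $k\ge2$, freeness means that the matrix $(\partial^\beta h_i(x))$, with $2\le|\beta|\le k$, has full column rank. It has $d-m$ rows and $\binom{m+k}m-m-1$ columns. The deficient matrices thus have codimension $d+2-\binom{m+k}m\ge m+1$. At each $x$, this matrix is an affine surjective function of the polynomial perturbation of $h$. The perturbations that fail at some $x\in\Omega$ therefore form a tame set of positive codimension.

Finally, divide $\Omega$ into at most $N$ cubes of side comparable to $N^{-1/m}$. On each cube, match the degree $k$ Taylor polynomial of $G$ at its center. By compactness this can be done with bounded coefficients, so Taylor's theorem gives the stated error. ∎

Two points follow.

1. **Codimension raises the rate.** For fixed $m$, the generic order grows like $d^{1/m}$. The cylinder above, whose generic order is at most $2$, shows that merely spanning $\mathbb R^d$ is not enough.
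2. **Adaptivity adds little.** On a generic manifold, the best partition gains at most two orders over a uniform grid, whatever $m$ and $d$ are.

### 2.5 Surfaces in $\mathbb R^d$

For $m=2$ the additive uncertainty can be removed. Call $\theta=(\theta_1,\theta_2)$ *admissible* if $0<\theta_1\le\theta_2\le\frac12$ and the line $\theta_1i+\theta_2j=1$ contains at least two points of $\mathbb Z_{\ge0}^2$. Set
$$
\Gamma_\theta=\{(i,j)\in\mathbb Z_{\ge0}^2:\theta_1i+\theta_2j<1\},\qquad e_\theta=\lceil\theta_2/\theta_1\rceil-1,\qquad c(\theta)=\#\Gamma_\theta-e_\theta,
$$
$$
A(d)=\max\Big\{\frac1{\theta_1+\theta_2}:\ \theta\text{ admissible},\ c(\theta)\le d+1\Big\}.
$$

**Theorem 2.8** (Sharp order for surfaces). *Let $m=2$.*

1. *Generic pairs have $\alpha\le A(d)$.*
2. *There is a nonempty open set of $K$-jets with the following property. If the jet of $(h,G)$ at a point lies in it, then $\alpha\ge A(d)$ on all small patches around that point.*
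3. *If $d+1=\binom{k+2}2$, generic pairs have exactly $\alpha=(k+1)/2$.*

The proof is in Appendix C. The first values are:

| $d$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $A(d)$ | $6/5$ | $4/3$ | $3/2$ | $8/5$ | $12/7$ | $9/5$ | $2$ |

The maximizing weights are those of Arnold's singularities $A_2,A_3,D_4,D_5,E_6,E_7,X_9$. The same list governs oscillatory integrals in generic families (Arnold et al., 1988).

### 2.6 Consequences for ReLU networks

Our lower bounds apply directly to the number of linear regions of a network. The upper bounds can also be realized by networks.

**Proposition 2.9** (Realization by networks).

1. *For every analytic pair, some ReLU network with $O_\delta(\varepsilon^{-1/\alpha})$ distinct affine functions as its pieces is $\varepsilon$-accurate outside a set of measure $\delta$.*
2. *If $\mathcal M$ is everywhere $k$-free, some ReLU network with $O(N)$ neurons and $O(N)$ convex linear regions has uniform error $O(N^{-(k+1)/m})$.*
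3. *For generic pairs and fixed $L\ge2$, the best $L^2$ error with $L$ hidden layers and $N$ neurons lies between $N^{-mL(\alpha_*+1)-o(1)}$ and $CN^{-\alpha_*+1}$.*

*Proof.* Let $B$ be a sufficiently large constant. ReLU networks compute maxima and minima exactly.

(1) Take $N$ sets $S(a_i,\varepsilon)$ covering all but measure $\delta/3$, and a grid of side $c\delta/N$. By (2), the grid cubes contained in one of these sets cover all but $2\delta/3$. For each such cube $Q=\prod_j[q_j^-,q_j^+]$, let $\ell_Q$ be a corresponding affine function, and set
$$
f=\max_Q\ \min_j\min\big\{\ell_Q,\ R(x_j-q_j^-)-B,\ R(q_j^+-x_j)-B\big\}.
$$
On the data over $Q$, we have $f=\ell_Q$ except within distance $2B/R$ of $\partial Q$. Take $R$ large. Only $O(N/\delta)$ different affine functions occur.

(2) Use the cubes $Q$, of side $r$, and the fits $\ell_Q$ from Theorem 2.7. With $\operatorname{dist}_1$ the $\ell^1$ distance, set
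$$
f=\max\Big\{-B,\ \max_Q\Big(\min(\ell_Q,B)-\tfrac{2B}r\operatorname{dist}_1(x,Q)\Big)\Big\}.
$$
Only cubes within distance $r$ of $x$ matter. Their fits are all $O(r^{k+1})$-accurate, and the cube containing $x$ has no penalty. This gives the error bound. Over each cube of the grid, extended by one layer, $f$ has boundedly many convex regions. Elsewhere it is constant.

(3) Let $Q^-$ be a slightly shrunken copy of $Q$. The function
$$
-B+\sum_Q\big(\ell_Q+B-R\operatorname{dist}_1(x,Q^-)\big)_+
$$
has two hidden layers. For large $R$, it equals $\ell_Q$ on the data over $Q^-$ and is bounded by $B$ on all the data. This gives the upper bound.

For the lower bound, $N$ members of a tame family of closed subsets of $\mathbb R^m$ produce $O(N^m)$ membership patterns (Basu, 2010). Apply this layer by layer to sets $\{a\le0\}$ with $a\in\mathcal A$. The network has $O(N^{mL})$ activation patterns on $\mathcal M$, so Theorem 2.7 applies. ∎

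At fixed depth, the exponent in the number of neurons is thus of order $d^{1/m}$ as $d\to\infty$. On flat domains it is bounded in terms of the depth alone (Petersen & Voigtlaender, 2018).

## 3. Stability and noise

The gains in Section 2 use the transversal slope $w_y$ to cancel nonlinear terms of the target. This slope also controls how predictions change off the manifold. In this section $m\ge2$, and $\alpha_\Lambda$ denotes the order under the constraint $|w_y|\le\Lambda$.

### 3.1 Fast rates require large normal slopes

Let $\mu_2$ denote the second largest singular value. Put
$$
H(x,w)=\operatorname{Hess}G(x)-\operatorname{Hess}(w\cdot h)(x),\qquad \kappa(x)=\max_{|w|=1}\|\operatorname{Hess}(w\cdot h)(x)\|.
$$
Where $Dh=0$, the slope $w_y$ is normal to $\mathcal M$ and $\kappa$ is the largest principal curvature.

**Lemma 3.1** (Sublevel sets with Hessian of rank at least two). *Let $F$ range over an analytic family with compact parameter set, plus arbitrary affine functions of $x$. For each $\eta>0$,*
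$$
\big|\{x\in\Omega:|F|\le\varepsilon,\ \mu_2(\operatorname{Hess}F)\ge\eta\}\big|\le C_\eta\,\varepsilon\log(1/\varepsilon).
$$

*Proof.* If the added slope is large, some partial derivative has modulus at least one on $\Omega$, and the measure is $O(\varepsilon)$. If the slope is bounded and the added constant is large, the set is empty. By compactness it remains to work near one point and one parameter with $\mu_2\ge\eta$.

Rotate so that the Hessian in $(x_1,x_2)$ is nondegenerate. If the gradient in these variables is nonzero, the measure is $O(\varepsilon)$. Otherwise, the Morse lemma with parameters writes $F=\pm u_1^2\pm u_2^2+c$ on each two-dimensional slice. These sublevel sets have area $O(\varepsilon\log(1/\varepsilon))$, uniformly in $c$. ∎

**Theorem 3.2** (Curvature threshold for the slope). *Fix $\Lambda,\eta>0$. Given any $N$ affine functions, the data fitted to accuracy $\varepsilon$ by one with*
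$$
|w_y|\le\Lambda\quad\text{and}\quad\mu_2(H(x,w_y))\ge\eta
$$
*have measure at most $CN\varepsilon\log(1/\varepsilon)$. In particular,*
$$
\alpha_\Lambda=1\quad\text{whenever}\quad\Lambda\,\kappa(x)<\mu_2(\operatorname{Hess}G(x))\ \text{ at some }x.
$$

*Proof.* The first claim is Lemma 3.1 applied to each residual. For the second, Weyl's inequality gives $\mu_2(H)\ge\mu_2(\operatorname{Hess}G)-\Lambda\kappa$, which is bounded away from zero on a small cube $U$. Hence $\lambda(U)\ge1$, while constant fits give $\lambda\le1$. ∎

By F.3, $\alpha_\Lambda$ is a nondecreasing function of $\Lambda$ with finitely many values. On a generic manifold it is at least $\alpha_*-1$ for large $\Lambda$. Below the threshold, affine pieces have the same order as constants. So the inverse-curvature slope found by Liu et al. (2023) is necessary for any faster rate, however the fit is constructed.

### 3.2 How much of the gain survives noise

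Let the data be $(x,h(x)+\tau\xi)$, with $\xi$ independent of $x$ and uniform on $[-1,1]^{d-m}$. The labels are the values of $g$ at these points. Fix $\Lambda<\infty$. Let $N_\tau(\varepsilon,\delta)$ be the least number of affine functions with $|w_y|\le\Lambda$ that fit all but a fraction $\delta$ of the data to accuracy $\varepsilon$.

**Theorem 3.3** (Number of pieces for noisy data). *Suppose that the ambient Hessian of $g$ has rank at least two when restricted to some tangent space of $\mathcal M$. For small $\delta,\tau$ and all $0<\varepsilon\le\tau$,*
$$
\frac{c\,\tau^{1-1/\alpha_\Lambda}}{\varepsilon\log^{m-1}(1/\varepsilon)}\le N_\tau(\varepsilon,\delta)\le C_\delta\frac{\tau^{1-1/\alpha_\Lambda}}\varepsilon,
$$
*with constants independent of $\tau$.*

*Proof.* Write $\lambda=1/\alpha_\Lambda\le1$. Each residual $F(x,\xi)=(g-\ell)(x,h(x)+\tau\xi)$ differs from $F(x,0)$ by $O(\tau)$. Take $O(\tau^{-\lambda})$ pieces that are $\tau$-accurate without noise, and shift each by $O(\tau/\varepsilon)$ multiples of $\varepsilon$. This proves the upper bound.

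The restricted Hessian is $H(x,\nabla_yg)$. By analyticity it has rank at least two on a dense open set. Subcubes of a cube maximizing $\lambda(U)$ are also maximizing. We may therefore choose a maximizing $U$ on which $\mu_2(H(x,\nabla_yg))\ge2\eta>0$.

Fix $\ell$ and a small $\eta'>0$, and split $U$ into two parts.

- Where $|w_y-\nabla_yg(x,h(x))|<\eta'$, we have $\mu_2(\operatorname{Hess}_xF)\ge\eta$ for small $\tau$. By Lemma 3.1, this part contributes $O(\varepsilon\log(1/\varepsilon))$ to the probability that $|F|\le\varepsilon$.
- At every other $x$, some derivative $\partial_{\xi_i}F$ has modulus at least $c\tau$ for all $\xi$. The conditional probability is then $O(\varepsilon/\tau)$, and it vanishes unless $|F(x,0)|\le C\tau$. This part contributes at most $C(\varepsilon/\tau)V(U,C\tau)$.

By (3), one piece fits probability at most $C\varepsilon\tau^{\lambda-1}\log^{m-1}(1/\varepsilon)$ over $U$. The lower bound follows for $\delta\le|U|/2$. ∎

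Below the noise level the order returns to one. The geometry still reduces the number of pieces by the factor $\tau^{1-1/\alpha_\Lambda}$.

## 4. Conclusions and future work

The embedding of a data manifold affects the exponent of piecewise linear regression. For generic targets it determines the order to within one, and generically this order grows like $d^{1/m}$. The gain requires normal slopes of inverse-curvature size.

Several questions remain. For $m\ge3$ we have not removed the additive uncertainty in (1), which is most informative when $d$ is large relative to $m$. The exact orders in Theorems 2.3 and 2.8 concern accuracy outside an arbitrarily small fraction of the data, whereas (1) holds in every $L^p$. We have not tracked the dependence of constants on $d$. It is also open whether gradient training finds these fits.

## Appendix A. From local volume to coverings

**Proof of Lemma 2.1.** For $s\in(0,1]^m$, put $E_m=E$ and
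$$
E_{i-1}=\big\{x'\in\mathbb R^{i-1}:\ |\{t:(x',t)\in E_i\}|\ge s_i\big\}.
$$
Call $E$ *$s$-thick* if $E_0\ne\emptyset$. Let $\nu(E)$ be the supremum of $s_1\cdots s_m$ over such $s$, or zero if there are none. By F.2, lengths of one-dimensional fibers are tame, so $\nu$ is tame in families. It is monotone, and Fubini's theorem gives $\nu(E)\le|E|$.

The upper bound is clear for $m=1$. For $m>1$, let $B_t$ be the set of $x'$ whose fiber in $E$ has length at least $t$. Then $\nu(B_t)\le v/t$, and induction gives
$$
|E|=\int_0^1|B_t|\,dt\le v+\int_v^1\frac vt\log^{m-2}(e/v)\,dt\le v\log^{m-1}(e/v).\qquad∎
$$

**Proof of Lemma 2.2.** *Step 1: sampling.* Suppose $E$ is $s$-thick and $u\in(0,1)^m$. Choose successively $x_i$ as the least point to whose left the fiber of $E_i$ over $(x_1,\dots,x_{i-1})$ has length $u_is_i$. For almost every $u$, this defines a point of $E$. For uniform $u$, its density is at most $1/(s_1\cdots s_m)$. The construction is tame.

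Let $(\varepsilon,r,v)$, with $r\le1/2$, range over the tame set on which the hypothesis holds. For $z\in[0,1-r]^m$, put $U_z=z+[0,r]^m$. By F.1, choose $a_z$ and $s$ tamely so that $S(a_z,\varepsilon)\cap U_z$ is $s$-thick and $\prod s_i>v$. Let $\Psi(z,u)$ be the sampled point, and put $\Psi(z,u)=z$ on the exceptional null set. Then $|\Psi(z,u)-z|_\infty\le r$, and for Borel $Y$,
$$
|\{u:\Psi(z,u)\in Y\}|\le v^{-1}|S(a_z,\varepsilon)\cap Y|. \tag{6}
$$

*Step 2: moving the cube.* The maps $T=\Psi(\cdot,u)$ form a single tame family. The constants in this step are therefore independent of $u,\varepsilon,r,v$.

On each axis-parallel line, every component of $T-\mathrm{id}$ is bounded by $r$ and has boundedly many intervals of monotonicity. Hence $\int\|DT-I\|\le Cr$. Let $O$ be the open set on which $T$ is $C^1$ and $\|DT-I\|<1$. Then $|\Omega\setminus O|\le Cr$. By (2), every $y\in\Omega$ outside a set of measure $C_0r$ satisfies $y+[-r,r]^m\subset O$.

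For such $y$, the map $z\mapsto y+z-T(z)$ sends this cube continuously into itself. Brouwer's theorem gives $y\in T(O)$. Since $|\det DT|\le2^m$ on $O$, every Borel $Y\subset\Omega$ satisfies
$$
|Y|-C_0r\le|T(O\cap T^{-1}Y)|\le2^m|T^{-1}Y|. \tag{7}
$$

*Step 3: greedy selection.* Fix $r=\min(\frac12,\delta/(2C_0))$, and suppose the uncovered set $Y$ has measure above $\delta$. Integrate (7) in $u$ and (6) in $z$. Some $z$ must satisfy
$$
|S(a_z,\varepsilon)\cap Y|\ge2^{-m-1}\delta v.
$$
Add this set to the cover and repeat. The process stops after at most $2^{m+1}/(\delta v)$ steps. ∎

## Appendix B. The volume of a well-fitted set

We prove Lemma 2.6. Fix $\rho>\Delta(E)$ and $W$ as in (5). No constant below depends on $E$, $\rho$ or $W$.

*Step 1: higher powers of $\rho$.* We claim that for all integers $J,j\ge0$, there is a subspace $W_j\subset\mathcal P_J$ of codimension at most $nj^m$ such that
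$$
\sup_E|P|\le C_{J,j}\,\rho^j\|P\|_1\qquad(P\in W_j). \tag{8}
$$
For $j=0$ take $\mathcal P_J$. Let $j\ge1$, and define $\eta$ by $(1+\eta)^j=3/2$.

Fix $\omega\in(0,\infty)^m$ with rationally independent entries, and order exponents by $\omega\cdot\gamma$. The space $W$ has a basis $P_\beta=x^\beta+\text{lower terms}$, indexed by a set $B$ that omits exactly $n$ exponents of degree at most $K$. For $R\ge1$, consider the Banach algebra of power series with norm
$$
\Big\|\sum c_\gamma x^\gamma\Big\|_R=\sum|c_\gamma|R^{\omega\cdot\gamma}.
$$
For large $R$,
$$
\|P_\beta-x^\beta\|_R<\eta\|x^\beta\|_R\qquad(\beta\in B). \tag{9}
$$
Every subspace near $W$ contains polynomials satisfying (9) with the same $R$ and $B$. By compactness of the Grassmannian, finitely many pairs $(R,B)$ serve for all $W$. From now on we use only (9). In particular, $\|P_\beta\|_1$ is bounded, so $|P_\beta|\le C\rho$ on $E$.

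Let $Z_j$ be the set of exponents $\gamma$ for which there is no $\beta\in B$ with $j\beta\le\gamma$ coordinatewise. The set $Z_1$ is closed downward and has at most $n$ elements of degree at most $K$. An element of degree $n$ would produce a chain of $n+1$ such elements. Thus all its elements have degree below $n$, and $\#Z_1\le n$. Also $\gamma\in Z_j$ exactly when $\lfloor\gamma/j\rfloor\in Z_1$, so $\#Z_j\le nj^m$.

Define a linear operator $T$ by $Tx^\gamma=x^\gamma$ for $\gamma\in Z_j$. For other $\gamma$, choose $\beta\in B$ with $j\beta\le\gamma$ and set $Tx^\gamma=P_\beta^{\,j}x^{\gamma-j\beta}$. By (9), $\|T-I\|\le1/2$ on the algebra. Every $P\in\mathcal P_J$ therefore has an expansion, linear in $P$,
$$
P=\sum_\gamma c_\gamma Tx^\gamma,\qquad\sum_\gamma|c_\gamma|\le2\|P\|_R.
$$
Define $W_j$ by the conditions $c_\gamma=0$ for $\gamma\in Z_j$. Each remaining $Tx^\gamma$ is bounded by $(C\rho)^j$ on $E$, which proves (8).

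*Step 2: one polynomial with a large leading coefficient.* Fix $J\ge1$ and let $D=\dim\mathcal P_J$. For $0\le i<D$, put $j_i=\lfloor(i/n)^{1/m}\rfloor$, and let $\Sigma=\sum_ij_i$. Since $\operatorname{codim}W_{j_i}\le i$, we can choose $Q_i\in W_{j_i}$ with orthonormal coefficient vectors, in decreasing order of $i$.

The polynomials $\rho^{-j_i}Q_i$ are bounded by $C_J$ on $E$, and their coefficient matrix has determinant $\pm\rho^{-\Sigma}$. Order its columns by decreasing lexicographic order and take a QR factorization. This produces orthogonal combinations that are still bounded on $E$. Their leading monomials are the $x^\gamma$ with $|\gamma|\le J$, each occurring once, and their leading coefficients multiply to $\pm\rho^{-\Sigma}$.

Their product $\Pi$ is bounded by $C_J$ on $E$. Its lexicographic leading term is
$$
\pm\rho^{-\Sigma}(x_1\cdots x_m)^b,\qquad b=\sum_{|\gamma|\le J}\gamma_1=\frac{DJ}{m+1}.
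$$

*Step 3: integration.* Let $0<t<1/b$. For a monic polynomial $q$ of degree $b$ in one variable, factor $q$ and apply Hölder's inequality. This gives $\int_0^1|q|^{-t}\le2/(1-tb)$, wherever the roots lie.

Apply this to $\Pi$ in $x_1$, then to its leading coefficient in $x_2$, and so on. We obtain
$$
|E|\le C\int_\Omega|\Pi|^{-t}\le C\rho^{t\Sigma}.
$$
As $J\to\infty$, we have $D\sim J^m/m!$ and $\Sigma\sim\frac m{m+1}D(D/n)^{1/m}$. Hence
$$
\frac\Sigma b\longrightarrow\frac m{(m!\,n)^{1/m}}=\frac1{\alpha_*}.
$$
Choose $J$ with $\Sigma/b>s$, take $t=s/\Sigma$, and let $\rho\downarrow\Delta(E)$. ∎

## Appendix C. Derivation of the order for surfaces

We use the following published result. Let $F\not\equiv0$ be analytic near $0\in\mathbb R^2$, with $F(0)=0$ and $\nabla F(0)=0$. Its Newton polygon is the convex hull of the quadrants $(i,j)+[0,\infty)^2$ over the monomials of $F$. Its Newton distance is the number $t$ for which $(t,t)$ lies on the boundary.

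**Theorem** (Varchenko, 1976; Karpushkin, 1986; see also Phong et al., 1999, and Greenblatt, 2009). *There are analytic coordinates in which the Newton distance $t$ has the following property. For every $s<1/t$ there are a neighborhood $U$ and a constant $C$ such that*
$$
|\{x\in U:|F+\phi|\le\varepsilon\}|\le C\varepsilon^s
$$
*for all real-analytic $\phi$ that are sufficiently small on a fixed complex neighborhood of $0$.*

If $F(0)\ne0$ or $\nabla F(0)\ne0$, this estimate is elementary for $s\le1$.

The row $j=0$ of $\Gamma_\theta$ has at least $e_\theta$ points, and the row $j=1$ has at least $1/(2\theta_1)$. Thus $c(\theta)\le d+1$ forces $\theta_1\ge1/K$. So $A(d)$ is a maximum over a finite set, and $\theta=(\frac12,\frac12)$ shows $A(d)\ge1$.

Say that $F$ has *type $\theta$ at $z$* if, possibly after exchanging $x_1$ and $x_2$, there is a polynomial $\psi(u)=\sum_{l=1}^{e_\theta}\psi_lu^l$ such that
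$$
F\big(z+(u,v+\psi(u))\big)\ \text{ has no monomial with exponent in }\Gamma_\theta.
$$
It suffices that $F$ have no such monomial in some analytic coordinates $(u',v')$. Indeed, write $\{v'=0\}$ as a graph and let $\psi$ be its Taylor polynomial of degree $e_\theta$. Give $u,v$ the weights $\theta_1,\theta_2$. Then $u'$ has weight at least $\theta_1$, and $v'$ has weight at least $\theta_2$.

**Proof of Theorem 2.8, part 1.** Suppose $F$ has Newton distance $t>A(d)$ in some coordinates. We claim that it has an admissible type $\theta$ with
$$
c(\theta)>d+1,\qquad\theta_1\ge\frac1{2d}. \tag{10}
$$
Note that $\theta^0=(\frac1{2d},\frac12)$ satisfies (10), because $c(\theta^0)=2d+1$.

Take an edge through $(t,t)$. After exchanging the coordinates if necessary, its line is $\theta_1i+\theta_2j=1$ with $0\le\theta_1\le\theta_2$ and $\theta_1+\theta_2=1/t<1$. If $\theta_1=0$, then $F$ is divisible by the square of a coordinate and has type $\theta^0$.

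Otherwise the edge contains two lattice points. If $\theta_2>\frac12$, they are $(i_0,0)$ and $(i_1,1)$ with $i_0>2i_1$ and $i_1\ge2$. In that case replace $\theta$ by $(\frac1{2i_1},\frac12)$. All monomials of $F$ still have weight at least one, and $\theta_1+\theta_2$ decreases.

Now $\theta$ is admissible and $1/(\theta_1+\theta_2)>A(d)$, so $c(\theta)>d+1$. If $\theta_1<1/(2d)$, increase the weights to $\theta^0$. This proves the claim.

Only finitely many admissible $\theta$ satisfy (10), and their conditions involve only $K$-jets. Fix one of them and an interior point $z$. Consider $F=c_0G+w\cdot h+(\text{affine in }x)$, with $(c_0,w)$ on the sphere of dimension $d-2$.

For fixed $(c_0,w,\psi)$, three of the conditions for type $\theta$ determine the affine part. The other $\#\Gamma_\theta-3$ are independent linear conditions on the jet of $(h,G)$ at $z$. The jets for which some such $F$ has type $\theta$ therefore form a semialgebraic set of codimension at least
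$$
\#\Gamma_\theta-3-e_\theta-(d-2)=c(\theta)-d-1>0.
$$

Generically, then, no nontrivial linear combination of $1,x_1,x_2,h,G$ vanishes identically or has Newton distance above $A(d)$ at $z$. Fix $s<1/A(d)$. The quoted theorem and compactness give one cube $U$ and one sublevel bound for all combinations with unit coefficient vector. The coefficient vector of $G-a$ has norm at least one, so $V(U,\varepsilon)\le C\varepsilon^s$. Hence $\alpha\le A(d)$.

**Part 2.** Let $\theta$ attain $A(d)$. Choose $(i,j)$ on its line with $j\ge1$, and put $G_0=x_1^ix_2^j$. The $e_\theta$ exponents $(i+l,j-1)$, for $1\le l\le e_\theta$, lie in $\Gamma_\theta$ and have degree at least two. There are $c(\theta)-3\le d-2$ other exponents of degree at least two in $\Gamma_\theta$. Use their monomials as the components of $h_0$, padded with zeros.

Consider the map sending $(a,\psi)$ to the $\Gamma_\theta$-coefficients of $(G-a)(z+(u,v+\psi(u)))$. It depends polynomially on the $K$-jet of $(h,G)$ at $z$. For the jet of $(h_0,G_0)$ at $0$, it vanishes at $(a,\psi)=(0,0)$. Its differential there is onto: varying $\psi_l$ produces $ju^{i+l}v^{j-1}$, and varying $a$ produces the other monomials.

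By the implicit function theorem, some residual has type $\theta$ for every nearby jet, and hence at every point of a small patch. That residual is $O(\varepsilon)$ on $|u|\le\varepsilon^{\theta_1}$, $|v|\le\varepsilon^{\theta_2}$. Thus $\lambda(U)\le\theta_1+\theta_2$ for all $U$ in the patch, and $\alpha\ge A(d)$.

**Part 3.** When $d+1=\binom{k+2}2$, freeness of order $k$ is the nonvanishing of one analytic determinant. For generic $h$ it holds on a dense set. Taylor's theorem then gives $\lambda(U)\le2/(k+1)$ for all $U$. It remains to show $A(d)\le r/2$, where $r=k+1\ge2$.

Suppose $\theta$ is admissible with $\theta_1+\theta_2<2/r$. For each $(i,j)\in\{0,\dots,r\}^2$, at least one of $(i,j)$ and $(r-i,r-j)$ lies in $\Gamma_\theta$. So $\Gamma_\theta$ has at least $(r+1)^2/2-(r+1)$ points with $j\ge1$.

Moreover, $(r-1)\theta_1+\theta_2\le r(\theta_1+\theta_2)/2<1$. The number of points in the row $j=0$, minus $e_\theta$, therefore exceeds $(1-\theta_2)/\theta_1>r-1$. Consequently
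$$
c(\theta)\ge\frac{(r+1)^2}2-1>\frac{r(r+1)}2=d+1,
$$
and $\theta$ does not enter the maximum defining $A(d)$. ∎
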